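# Informative conformal prediction sets with class-conditional false coverage rate control and optimal power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction sets are often reported only when they are informative, for instance small or free of a null label. Gazin, Heller, Marandon and Roquain proved that their procedure `InfoSP` then controls the false coverage rate (FCR), even if the calibration and test samples have arbitrarily different class proportions. The more powerful procedures found since assume exchangeable samples. We introduce `InfoTilt`, which keeps the finite-sample class-conditional guarantee, for any notion of informativeness. In regular models and with oracle scores, its FCR is within $O(1/N)$ of the nominal level, and its power per test point is at most $O(1/N)$ below that of an oracle that knows the test distribution. Here $N$ is of the order of the smaller of the test sample size and the smallest calibration class size. We prove that this rate cannot be improved. By contrast, `InfoSP` can select a vanishing fraction of the test sample, whatever its scores, while the oracle selects almost all of it.

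## 1 Introduction

Conformal inference turns any machine learning predictor into prediction sets with finite-sample coverage (Vovk et al., 2005). We work in the split setting. A predictor has been fitted on independent training data. We observe a calibration sample $(X_j,Y_j)_{j\in[n]}$ and the covariates of a test sample $(X_{n+i},Y_{n+i})_{i\in[m]}$, with covariates in a Borel set $\mathcal X\subset\mathbb R^d$. Following Gazin et al. (2025), hereafter GHMR, the analyst specifies the collection $\mathcal I$ of nonempty sets that are worth reporting.

**Example 1.1** (Classification with labels in $[K]$). The collection $\mathcal I$ may consist of the sets that omit a null class, of the sets with at most $k_0$ labels, or of the sets meeting both requirements.

A procedure $\mathcal R=(C_{n+i})_{i\in\mathcal S}$ selects $\mathcal S\subset[m]$ and gives a prediction set for each selected point. It is *informative* if all these sets belong to $\mathcal I$. Its errors are measured by (Benjamini and Yekutieli, 2005)
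$$V=\sum_{i\in\mathcal S}\mathbf 1\{Y_{n+i}\notin C_{n+i}\},\qquad \mathrm{FCP}=\frac{V}{1\vee|\mathcal S|},\qquad \mathrm{FCR}=\mathbb E[\mathrm{FCP}].$$

GHMR study two models. In the *iid model*, the $n+m$ pairs are iid. In the *class-conditional model*, the labels are deterministic and the covariates are independent with $X_i\sim P_{Y_i}$. Their main theorem (Theorem 3.1 there) says that, for monotone $\mathcal I$ and scores without ties, `InfoSP` is informative and has FCR at most $\alpha\in(0,1)$ in both models. In the second model this reads
$$\sup_{P_1,\dots,P_K}\ \sup_{Y_{n+1},\dots,Y_{n+m}}\mathrm{FCR}(\mathcal R)\le\alpha,\tag{1}$$
so that any label shift is allowed. `InfoSP` obtains (1) by imposing the same error rate bound on every class. GHMR leave open how to adapt the class weights to the data, and they ask for an optimality theory.

We show that (1) can be had at almost no cost in power.

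First, we construct an informative procedure, `InfoTilt`, that controls the FCR in both models for all sample sizes. It needs neither the monotonicity nor the no-ties assumption (Theorem 3.1).

Second, in regular label shift models, `InfoTilt` exhausts the level and reaches the oracle power up to $O(1/N)$ plus the squared error of the predictor (Theorem 3.2). This is faster than the rate $N^{-1/2}$ at which the test class proportions can be estimated.

Third, no procedure satisfying (1) has a better rate over these models, even with a perfect predictor (Theorem 3.3). The loss of `InfoSP` does not even tend to zero, unless the oracle has the same error rate in every class (§4).

### 1.1 Relation to previous work

The closest improvements of `InfoSP` are `OGInfoSP` (Solomon et al., 2026), which is asymptotically optimal, and `SCIP` (Li et al., 2026), which asymptotically exhausts the level. Both assume that calibration and test points are exchangeable, so neither provides (1). Our oracle is that of Solomon et al. (2026), evaluated at the unknown test distribution. To our knowledge, no procedure satisfying (1) was known to approach its power for general $\mathcal I$, at any rate. Work on label shift and the origins of our tools are discussed in §A.

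## 2 Preliminaries

### 2.1 Notation

Probabilities are conditional on the data used to fit the predictor. We write $\Delta$ for the probability simplex of $\mathbb R^K$, $\|\cdot\|$ for the Euclidean norm, and $p(C)=\sum_{k\in C}p_k$ for $p\in\Delta$.

An *action* is an element of $\mathcal I\cup\{\circ\}$, where $\circ$ means "not selected". Its loss is $\ell(C,y)=\mathbf 1\{C\ne\circ,\ y\notin C\}$. A *policy* is a measurable map from $\mathcal X$ to actions.

### 2.2 Exchangeability within strata

**Assumption 1.** Each index in $[n+m]$ belongs to one of $K$ deterministic strata. The law of $D=((X_i,Y_i))_{i\in[n+m]}$ is invariant under permutations that preserve the strata. The set $\mathcal D_k$ of calibration indices in stratum $k$ is known and nonempty. The strata of the test points are unknown.

The iid model, for regression or classification, has one stratum. In the class-conditional model the strata are the classes. Let $n_k=|\mathcal D_k|$ and $n_{\min}=\min_kn_k$. Let $\bar\pi\in\Delta$ be the unknown vector of stratum proportions in the test sample.

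### 2.3 Aim: oracle power with a class-conditional guarantee

We assess power in the *label shift model* for classification. The calibration sample is as in the class-conditional model. The test pairs are iid and independent of it, with $Y\sim\pi$ and $X\mid Y=k\sim P_k$. Conditioning on the test labels shows that (1) implies FCR control in this model. As in GHMR, the criterion is the resolution-adjusted power
$$\mathrm{Pow}(\mathcal R)=\mathbb E\Big[\sum_{i\in\mathcal S}\mathbf 1\{Y_{n+i}\in C_{n+i}\}/|C_{n+i}|\Big].$$

Put $P_\pi=\sum_k\pi_kP_k$, and define $f:\mathcal X\to\Delta$ by $f_k=dP_k/d(P_1+\dots+P_K)$. The posterior of a test label is $\eta_k=\pi_kf_k/\langle\pi,f\rangle$. Let $A$ be the matrix with columns $\int f\,dP_k$. It is a Gram matrix, and it is invertible exactly when the $P_k$ are linearly independent.

For $C\in\mathcal I$, $p\in\Delta$ and $\theta>0$, set
$$u(C,p)=\frac{p(C)}{|C|},\qquad g(C,p)=1-\alpha-p(C),\qquad \Gamma_\theta=\theta u-g,$$
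and let all three vanish at $C=\circ$. The policy $\mathcal C^\theta(x)$ maximizes the gain $\Gamma_\theta(\cdot,\eta(x))$, with ties broken by a fixed order on actions. Let $M_\theta(x)$ be the difference between the gains of the best and second-best actions. For a policy $\mathcal C$, let
$$F_k(\mathcal C)=\int\ell(\mathcal C(x),k)\,dP_k(x),\qquad r(\mathcal C)=P_\pi(\mathcal C\neq\circ),$$
$$h(\mathcal C)=\langle\pi,F(\mathcal C)\rangle-\alpha r(\mathcal C)=\int g(\mathcal C,\eta)\,dP_\pi .$$

The next assumption is not needed for FCR control.

**Assumption 2.** For some $\kappa\in(0,1)$:

(i) all $\pi_k$ and all eigenvalues of $A$ are at least $\kappa$;

(ii) for some $\theta^*\in[2\kappa,1/\kappa]$, the policy $\mathcal C^*=\mathcal C^{\theta^*}$ has $h(\mathcal C^*)=0$ and $r(\mathcal C^*)\ge\kappa$;

(iii) if $|\theta-\theta^*|\le\kappa$, then $|h(\mathcal C^\theta)|\ge\kappa|\theta-\theta^*|$ and $P_\pi(M_\theta\le z)\le z/\kappa$ for all $z\ge0$.

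Thus $\pi$ is identifiable, the error constraint is crossed with nonzero slope, and a margin condition holds as in Audibert and Tsybakov (2007). We call $\mathcal C^*$ the *oracle* and write $F^*=F(\mathcal C^*)$ and $r^*=r(\mathcal C^*)$. The regret of a procedure is
$$\mathrm{Reg}(\mathcal R)=\int u(\mathcal C^*,\eta)\,dP_\pi-\mathrm{Pow}(\mathcal R)/m .$$

**Lemma 2.1.** Under Assumption 2, every informative procedure satisfies
$$\theta^*\,\mathrm{Reg}(\mathcal R)=\mathrm{Gap}(\mathcal R)+\mathbb E[\alpha|\mathcal S|-V]/m,\tag{2}$$
where, with $C_{n+i}=\circ$ for $i\notin\mathcal S$,
$$\mathrm{Gap}(\mathcal R)=\frac1m\sum_{i=1}^m\mathbb E\big[\Gamma_{\theta^*}(\mathcal C^*(X_{n+i}),\eta(X_{n+i}))-\Gamma_{\theta^*}(C_{n+i},\eta(X_{n+i}))\big]\ge0 .$$

This holds because $h(\mathcal C^*)=0$ and $Y_{n+i}$ has law $\eta(X_{n+i})$ given the observations. By (2), no informative procedure with marginal FCR $\mathbb EV/\mathbb E|\mathcal S|\le\alpha$ beats the oracle. Our aim is a small regret under the constraint (1).

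## 3 Main results

### 3.1 Informative selection at a tilted level (`InfoTilt`)

The procedure takes as input a finite path of policies $\mathcal C_0\equiv\circ,\mathcal C_1,\dots,\mathcal C_T$, a map $\phi:\mathcal X\to\Delta$ and a vector $a\in\mathbb R^K$. The path need not be nested.

**Assumption 3.** The path, $\phi$ and $a$ depend only on the training data and on the unordered collection of the $n+m$ covariates.

We also fix a margin $s\ge0$ and a working level $\beta\in[0,1]$. The level may be random, provided it is independent of the data and $\mathbb E\beta=\alpha$. Write $\ell_j(t)=\ell(\mathcal C_t(X_j),Y_j)$ and
$$\hat F_k(t)=\frac1{n_k}\sum_{j\in\mathcal D_k}\ell_j(t),\qquad \hat r(t)=\frac1m\sum_{i=1}^m\mathbf 1\{\mathcal C_t(X_{n+i})\neq\circ\}.$$
If $\bar\pi$ were equal to $p$, then $\langle p,\hat F(t)\rangle/\hat r(t)$ would estimate the FCP of $\mathcal C_t$. We require this estimate to be small for every $p\in\Delta$, at a level that depends on $p$.

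Let $\hat A$ be the matrix whose $k$th column is the mean of $\phi$ over $\mathcal D_k$, and let $\hat\mu$ be the mean of $\phi$ over the test sample. With $Z(p)=\hat Ap-\hat\mu$ and $v=1/m+1/n_{\min}$, the *tilted level* is
$$e(p)=\beta\,\frac{1+\langle a,Z(p)\rangle+\|a\|^2\|Z(p)\|^2}{1+\|a\|^2v}.\tag{3}$$
The numerator is at least $3/4$, and $\mathbb E\,e(\bar\pi)\le\alpha$ by Lemma B.1. The quadratic term relaxes the requirement for proportions that do not fit the test covariates. The linear term has mean zero at $\bar\pi$. A good choice of $a$ makes the requirement nearly flat in $p$ around $\bar\pi$, so that imposing it for all $p$ has only a second-order cost.

With the convention $\max\emptyset=0$, define
$$H(t)=\max_{p\in\Delta}\big\{\langle p,\hat F(t)\rangle-\hat r(t)e(p)\big\},\qquad \tau(x)=\max\{t:H(t)\le x-s\},\qquad \hat t=\tau(0).$$
Next we measure the stability of $\hat t$. Let $\delta=v\{1+\beta(3\|a\|+6\|a\|^2)\}$ and $W=\{\tau(-2\delta),\dots,\tau(2\delta)\}$, and set
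$$\omega=\max_k\frac{1+\#\{j\in\mathcal D_k:\ \ell_j\text{ is not constant on }W\}}{n_k},\qquad \rho=1\wedge\min_{p\in\Delta}\frac{\hat r(\hat t)\,(e(p)-\delta)_+}{\langle p,\hat F(\hat t)\rangle+\omega}.\tag{4}$$

**Definition 1.** `InfoTilt` applies the policy $\mathcal C_{\hat t}$ to the test sample with probability $\rho$, and otherwise selects nothing. Its *deterministic version* takes $\beta=\alpha$, applies $\mathcal C_{\hat t}$ if $\rho=1$, and otherwise selects nothing.

**Theorem 3.1.** Under Assumptions 1 and 3, for any collection $\mathcal I$, both versions of `InfoTilt` are informative and have FCR at most $\alpha$. In particular, they control the FCR in the iid model and satisfy (1) in the class-conditional model.

The proof is given in §B.1.

### 3.2 Reaching the oracle power

We now choose the inputs for classification. Let $\hat f:\mathcal X\to\Delta$ be an estimate of $f$ from the training data, for instance a classifier fitted with balanced classes. We take $\phi=\hat f$. Fix a measurable injection $o:\mathcal X\to\mathbb R$. We may assume that the covariates are almost surely distinct, by appending an independent uniform coordinate if some $P_k$ has atoms.

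Suppose $n_{\min}\ge2$ and let $N=\min(m,\lfloor n_{\min}/2\rfloor)$.

1. Keep $N$ calibration points per class for use in §3.1. The others form an *auxiliary sample*, which counts as training data in Assumption 3. Let $\tilde A$ be the analogue of $\hat A$ on that sample.

2. Let $\tilde\mu=m^{-1}\{\sum_i\hat f(X_i)-N\tilde A\mathbf 1\}$, where the sum is over the $KN+m$ kept calibration and test covariates. Let $\pi^0$ minimize $\|\tilde Ap-\tilde\mu\|$ over $\Delta$. Put $\hat\eta_k=\pi^0_k\hat f_k/\langle\pi^0,\hat f\rangle$, or $1/K$ if the denominator is zero. Define $\hat{\mathcal C}^\theta$ like $\mathcal C^\theta$, with $\hat\eta$ in place of $\eta$.

3. Let $\mathcal C_1,\dots,\mathcal C_T$ be the policies $x\mapsto\hat{\mathcal C}^{\theta+\mathbf 1\{o(x)\le z\}/N}(x)$, in lexicographic order of $(\theta,z)$. Here $\theta\in\{1/N,2/N,\dots,N\}$, and $z$ is $-\infty$ or one of the $KN+m$ values $o(X_i)$. For $t\geq1$, the policies $\mathcal C_t$ and $\mathcal C_{t+1}$ differ on at most one of these covariates.

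4. On the auxiliary sample, let $\tilde F(t)$ be the analogue of $\hat F(t)$, and let $\tilde r(t)$ be the $\pi^0$-weighted average of the selection frequencies of the classes. Let $t^0=\max\{t:\langle\pi^0,\tilde F(t)\rangle\le\alpha\tilde r(t)\}$. Take $a=\tilde A^{-\top}\tilde F(t^0)/(\alpha\tilde r(t^0))$, or $a=0$ if this is undefined.

5. For the randomized version, take $s=0$ and $\beta$ uniform on $[\alpha-\sigma,\alpha+\sigma]$, where $\sigma=\min(\alpha,1-\alpha)/\sqrt N$. For the deterministic version, take $s=(\log N)^2/N$.

These choices do not involve $\kappa$. Theorem 3.1, applied given the auxiliary sample, shows that they satisfy (1) for every $\hat f$.

**Theorem 3.2.** Consider the label shift model under Assumption 2, and let $\epsilon_0=\sup_x\|\hat f(x)-f(x)\|$. There is a constant $\Lambda=\Lambda(\alpha,K,\kappa)$ such that `InfoTilt`, with the inputs above, satisfies
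$$\mathrm{Reg}\le\Lambda\Big(\frac1N+\epsilon_0^2\Big),\qquad \alpha-\Lambda\Big(\frac1N+\epsilon_0^2\Big)\le\mathrm{FCR}\le\alpha .$$
The deterministic version satisfies the same bounds with $(1+\log^2N)/N$ in place of $1/N$.

The proof is given in §B.2. It also shows that the probability of withholding $\mathcal C_{\hat t}$ in Definition 1 obeys the same bound as the regret.

### 3.3 A matching lower bound

**Theorem 3.3.** Let $\alpha<3/8$, $K=3$, $\mathcal X=\mathbb R$ and $\mathcal I=\{C:1\le|C|\le2\}$. There are $\kappa,c>0$, depending only on $\alpha$, with the following property. For all $n_1,n_2,n_3,m\ge1$, there are laws $P_1,P_2,P_3$ and two priors $\pi$, both satisfying Assumption 2, such that every informative procedure satisfying (1) has
$$\mathrm{Reg}\ge c\Big(\frac1{n_{\min}}+\frac1m\Big)$$
under at least one of the two priors. The procedure may be randomized, and it may be designed with knowledge of $P_1,P_2,P_3$.

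The proof is given in §B.3. Since $1/N\asymp1/n_{\min}+1/m$, the rate $1/N$ of Theorem 3.2 is minimax optimal.

## 4 Application to classification: comparison with `InfoSP`

Given trained scores $S_k$, the class-conditional `InfoSP` uses the $p$-values
$$\mathsf p_i^{(k)}=\frac{1+\#\{j\in\mathcal D_k:S_k(X_j)\ge S_k(X_{n+i})\}}{n_k+1}.$$
For $i\in\mathcal S$ it reports $\{k:\mathsf p_i^{(k)}>\alpha|\mathcal S|/m\}$. We let an empty set be replaced by any member of $\mathcal I$. The variant `Adapt-InfoSP` of GHMR multiplies $\mathsf p_i^{(k)}$ by $\hat\pi_k/w_k$, for deterministic weights $w\in\Delta$. In its Storey form, $\hat\pi_k=(1+\#\{i:\mathsf p_i^{(k)}>\lambda\})/(m(1-\lambda))$ for a fixed $\lambda\in(0,1)$.

**Proposition 4.1.** Let $N\to\infty$ in a fixed label shift model, with arbitrary trained scores that may change with $N$.

(i) If Assumption 2 holds and $F_1^*,\dots,F_K^*$ are not all equal, then `InfoSP` has $\liminf\mathrm{Reg}>0$.

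(ii) Let $\alpha<1/3$, $K=2$, $\mathcal I=\{\{2\}\}$ and $r_0<1$. There is a model satisfying Assumption 2, with $r^*>r_0$, in which $|\mathcal S|/m\to0$ in probability for `InfoSP` and for the Storey form of `Adapt-InfoSP`.

The proof is given in §B.4. In the model of (ii), with $\epsilon_0\to0$, the power per test point of `InfoTilt` is at least $(1-\alpha)r^*-o(1)$, while that of both competitors tends to zero.

## 5 Conclusion and discussion

Finite-sample FCR control under arbitrary label shift is compatible with oracle power, and its price in regular models is of order $1/N$.

The results have three limits. The constants are not optimized, and `InfoTilt` does not dominate `InfoSP` on every data set, so `InfoSP` may be preferable with small classes. The power theory concerns a fixed number of classes and does not cover regression. Finally, the oracle is optimal for the marginal FCR. Under an FCR constraint alone, a rule with a widely fluctuating FCP may do better, as is known in multiple testing (Heller and Rosset, 2021; Nie and Wu, 2023). By (2), its gain per test point is at most $\mathbb E(\mathrm{FCP}-\alpha)_+/\theta^*$. No such gain is possible in the models of Theorem 3.3.

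## A Connections to existing works

With two classes and one null label, the FCR is a false discovery rate. Storey's correction is then valid for conformal $p$-values (Bates et al., 2023), but it stays conservative when the classes overlap everywhere. Proposition 4.1(ii) combines this with the criticality phenomenon of Chi (2007). Choi (2026) adapts to a prevalence shift by labeling a pilot sample from the test population, whereas we use no test labels. Zhao and Su (2023, revised) treat single-label decisions under label shift. They use labeled data to sharpen the estimated null proportion, and analyze their all-class procedure under regularity conditions.

The equation $Z(p)=0$ defines the shift estimator of Lipton et al. (2018). For coverage without selection, Podkopaev and Ramdas (2021) plug in estimated class weights, and Si et al. (2024) take the worst case over a confidence region. The tilted level (3) replaces that region and avoids paying for its radius. Comparing the error with $\alpha$ times an e-value, in every candidate state, is the idea behind e-closure (Xu et al., 2025).

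Stability is used for non-monotone risk control by Angelopoulos (2026). Checking it on the observed data before releasing an answer, as in (4), is in the spirit of Dwork and Lei (2009). A final randomization that restores exact control appears in Fithian and Lei (2022). Symmetric use of the pooled covariates follows Marandon et al. (2024) and GHMR.

## B Proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1.** We have $\mathbb EZ(\bar\pi)=0$ and $\mathbb E\,e(\bar\pi)\le\alpha$.

*Proof.* Condition on $\beta$ and on the unordered data of each stratum. Then $\phi$ and $a$ are fixed. The strata are split independently and uniformly into $n_k$ calibration points and $m_k=m\bar\pi_k$ test points.

We have $Z(\bar\pi)=\sum_{k:m_k>0}\bar\pi_kZ_k$, where $Z_k$ is the difference between the calibration and test means of $\phi$ in stratum $k$. The $Z_k$ are independent and centered. By the two-sample permutation variance formula, $\mathbb E\|Z_k\|^2$ is $1/n_k+1/m_k$ times half the mean squared distance between the values of $\phi$ at two distinct indices of the stratum. The diameter of $\Delta$ is at most $\sqrt2$, so
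$$\mathbb E\|Z(\bar\pi)\|^2\le\sum_k\big(\bar\pi_k^2/n_k+\bar\pi_k/m\big)\le v .$$
Thus $e(\bar\pi)$ has conditional mean at most $\beta$. ∎

A *swap* exchanges a test pair with a calibration pair of the same stratum. It preserves the law of $D$, the inputs and $\delta$. Primes denote quantities computed after a swap, with the same $\beta$.

**Lemma B.2.** For every swap, every $p\in\Delta$ and every $t$, we have $|e'(p)-e(p)|\le\delta$ and $|H'(t)-H(t)|\le\delta$. Consequently,
$$\hat t'\in W_1:=\{\tau(-\delta),\dots,\tau(\delta)\}\subset W\cap W'.\tag{5}$$

*Proof.* We have $\|Z(p)\|\le\sqrt2$, $\|Z'(p)\|\le\sqrt2$ and $\|Z'(p)-Z(p)\|\le\sqrt2v$. Hence
$$|e'(p)-e(p)|\le\beta(\sqrt2\|a\|+4\|a\|^2)v,\qquad 0\le e(p)\le\beta(1+\sqrt2\|a\|+2\|a\|^2).$$
A swap changes each $\hat F_k(t)$ by at most $1/n_{\min}$ and $\hat r(t)$ by at most $1/m$. Therefore
$$|H'(t)-H(t)|\le1/n_{\min}+\max_pe(p)/m+\max_p|e'(p)-e(p)|\le\delta .$$
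It follows that $\tau(x-\delta)\le\tau'(x)\le\tau(x+\delta)$ for all $x$, and likewise with $\tau$ and $\tau'$ exchanged. This gives (5). ∎

It suffices to treat the randomized version, because $\mathbf 1\{\rho=1\}\le\rho$. Let $\xi=\rho/\hat r(\hat t)$, with $\xi=0$ if $\hat r(\hat t)=0$. Let $k(i)$ be the stratum of test point $i$, and mark with $ij$ the swap of $n+i$ and $j$. By Assumption 1,
$$\mathrm{FCR}=\frac1m\sum_{i=1}^m\mathbb E[\xi\,\ell_{n+i}(\hat t)]=\mathbb E\Big[\frac1m\sum_{i=1}^m\frac1{n_{k(i)}}\sum_{j\in\mathcal D_{k(i)}}\xi^{ij}\,\ell_j(\hat t^{ij})\Big].$$
Put $\bar F_k=n_k^{-1}\sum_{j\in\mathcal D_k}\max_{t\in W_1}\ell_j(t)$. By (5),
$$\mathrm{FCR}\le\mathbb E\Big[\langle\bar\pi,\bar F\rangle\max_{\text{swaps}}\xi'\Big].\tag{6}$$

Fix a swap. For every calibration index $j$ that it does not move, $\ell_j=\ell_j'$, and (5) gives
$$\max_{t\in W_1}\ell_j(t)\le\ell_j'(\hat t')+\mathbf 1\{\ell_j'\text{ is not constant on }W'\}.$$
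The moved index contributes at most $1$. Hence $\bar F_k\le\hat F_k'(\hat t')+\omega'$ for all $k$. Taking $p=\bar\pi$ in (4) and using Lemma B.2, we obtain
$$\xi'\langle\bar\pi,\bar F\rangle\le\xi'\big(\langle\bar\pi,\hat F'(\hat t')\rangle+\omega'\big)\le(e'(\bar\pi)-\delta)_+\le e(\bar\pi).$$
Now (6) and Lemma B.1 give $\mathrm{FCR}\le\mathbb E\,e(\bar\pi)\le\alpha$. ∎

### B.2 Proof of Theorem 3.2

Constants denoted by $c>0$ or hidden in $O(\cdot)$ depend only on $(\alpha,K,\kappa)$. Let $\psi=1/N+s+\epsilon_0^2$. We must show that $\mathrm{Reg}\le O(\psi)$ and $\mathrm{FCR}\ge\alpha-O(\psi)$.

**Step 1: uniform deviations.** Let $\mathcal V$ consist of the Boolean combinations of a bounded number of sets of the forms $\{\langle w,\hat f\rangle\ge0\}$, $\{o\le z\}$ and $\{M_{\theta^*}\le z\}$, with $w\in\mathbb R^K$ and $z\in\mathbb R$. Comparing two gains at $\hat\eta(x)$ amounts to linear inequalities in $\hat f(x)$. So, for a bound depending only on $K$, the class $\mathcal V$ contains every set defined by the values of two policies of any possible path. It also contains the sets $\{\hat f_k\ge z\}$, because the coordinates of $\hat f$ sum to one. Its VC dimension is bounded in terms of $K$.

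Let $\zeta$ be the largest absolute difference between an empirical frequency and its probability, over all $B\in\mathcal V$ and $k\in[K]$. The frequencies considered are those of $B$ in class $k$ of the calibration and auxiliary samples, and that of $B\times\{k\}$ in the test sample. Put $\epsilon=N^{-1/2}+\epsilon_0+\zeta$. By Lemma C.1(i), $\mathbb E\epsilon^2=O(\psi)$.

Let $\Omega=\{\epsilon\le c_1\}$, where $c_1$ is a small constant chosen last. Then $\mathbb P(\Omega^c)=O(\psi)$. Through Step 4 we work on $\Omega$, where in particular $N\ge c_1^{-2}$.

Integrating over the level sets of $\hat f_k$ shows that $\hat A$ and $\tilde A$ equal $A+O(\epsilon)$, and that $\hat\mu=A\pi+O(\epsilon)$. Also $\bar\pi=\pi+O(\epsilon)$, so $Z(\bar\pi)=O(\epsilon)$. Since $\tilde\mu=\hat\mu+(N/m)(\hat A-\tilde A)\mathbf 1$ and $N\le m$,
$$\|\tilde A(\pi^0-\pi)\|\le2\|\tilde A\pi-\tilde\mu\|=O(\epsilon).$$
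Assumption 2(i) gives $\pi^0=\pi+O(\epsilon)$ and, as $\langle\pi,f\rangle\ge\kappa$, also $\sup_x\|\hat\eta(x)-\eta(x)\|=O(\epsilon)$. Uniformly in $t$, both $\hat F(t)$ and $\tilde F(t)$ equal $F(\mathcal C_t)+O(\epsilon)$, and both $\hat r(t)$ and $\tilde r(t)$ equal $r(\mathcal C_t)+O(\epsilon)$.

**Step 2: the vector $a$.** Let $L\ge1$ be a constant, and take $c_1$ small in terms of $L$. In Steps 2 and 3, hidden constants do not depend on $L$. Choose grid points $\theta_\pm$ with $L\epsilon\le\pm(\theta_\pm-\theta^*)\le2L\epsilon$, and let $t_\pm$ be the index of $(\theta_\pm,-\infty)$.

The policies $\mathcal C_{t_\pm}$ and $\mathcal C^{\theta_\pm}$ differ only where $M_{\theta_\pm}=O(\epsilon)$. By Assumption 2(iii), their values of $h$ differ by $O(\epsilon)$. By Lemma C.2, $h(\mathcal C^\theta)$ is nondecreasing in $\theta$, and $\int g(\mathcal C_t,\hat\eta)\,dP_\pi=h(\mathcal C_t)+O(\epsilon)$ is nondecreasing in $t\ge1$. Using Assumption 2(iii) again,
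$$h(\mathcal C_{t_-})\le-\kappa L\epsilon+O(\epsilon),\qquad h(\mathcal C_t)\ge\kappa L\epsilon-O(\epsilon)\quad\text{for all }t\ge t_+.\tag{7}$$

For $t\in[t_-,t_+]$, the action $\mathcal C_t(x)$ maximizes $\Gamma_{\theta^*}(\cdot,\eta(x))$ up to $O(L\epsilon)$. So $\mathcal C_t=\mathcal C^*$ outside a set $B_L=\{M_{\theta^*}\le O(L\epsilon)\}$. This set has probability $O(L\epsilon)$ under each $P_k$ and frequency $O(L\epsilon)$ in each sample. In particular,
$$F(\mathcal C_t)=F^*+O(L\epsilon),\qquad r(\mathcal C_t)=r^*+O(L\epsilon)\qquad\text{for }t\in[t_-,t_+].\tag{8}$$

For a large enough constant $L=L_1$, (7) and Step 1 give $t^0\in[t_-,t_+]$. Hence
$$a=a^*+O(\epsilon),\qquad a^*=A^{-\top}F^*/(\alpha r^*).$$
Since $h(\mathcal C^*)=0$, we have $\langle a^*,A\pi\rangle=1$. As $A\pi\in\Delta$, this gives $\|a^*\|\ge1$. Thus $1/2\le\|a\|=O(1)$, and $\delta\le\bar\delta$ for a deterministic $\bar\delta=O(1/N)$.

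**Step 3: locating the threshold.** This step holds for every $\beta$ with $|\beta-\alpha|\le2\sigma$. Since $v\le2\epsilon^2$,
$$e(\bar\pi)=\alpha+\Xi+O(\epsilon^2),\qquad \Xi:=\beta-\alpha+\alpha\langle a^*,Z(\bar\pi)\rangle=O(\epsilon).\tag{9}$$
Let $J_t(p)=\langle p,\hat F(t)\rangle-\hat r(t)e(p)$. Then $H(t)\ge J_t(\bar\pi)=h(\mathcal C_t)+O(\epsilon)$ for all $t$.

For $t\in[t_-,t_+]$, the quadratic function $J_t$ has Hessian $-2\hat r(t)\beta\|a\|^2\hat A^\top\hat A/(1+\|a\|^2v)\preceq-cI$. By (8), its gradient at $\bar\pi$ is
$$\hat F(t)-\frac{\hat r(t)\beta}{1+\|a\|^2v}\hat A^\top\big(a+2\|a\|^2Z(\bar\pi)\big)=F^*-\alpha r^*A^\top a^*+O(L\epsilon)=O(L\epsilon).$$
Its maximizer on $\Delta$ is therefore within $O(L\epsilon)$ of $\bar\pi$, and
$$H(t)\le J_t(\bar\pi)+O(L^2\epsilon^2)\qquad\text{for }t\in[t_-,t_+].\tag{10}$$

Now fix $L$ large and then $c_1$ small. By (7) and (10), $H(t_-)\le-\epsilon$ and $H(t)\ge\epsilon$ for all $t\ge t_+$. Moreover $s+2\bar\delta<\epsilon$. For $t\ge1$, one step of the path changes the action of at most one data point, so it changes $H$ by at most $\delta$. Hence, for $|x|\le2\bar\delta$,
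$$t_-\le\tau(x)<t_+,\qquad x-s-\delta\le H(\tau(x))\le x-s.\tag{11}$$
In particular, $\langle p,\hat F(\hat t)\rangle\le\hat r(\hat t)e(p)-s$ for all $p\in\Delta$. Since $\hat r(\hat t)e(p)\ge c$, (4) gives
$$1-\rho=O(\omega+\delta),\qquad\text{and}\qquad\rho=1\ \text{ if }\ \omega+\delta\le s.\tag{12}$$
From now on, $L$ is absorbed into the constants.

**Step 4: few calibration points change action in $W$.**

*Randomized version.* Write $\hat t(\beta)$ for the threshold at level $\beta$, which is nondecreasing in $\beta$. We have $e(p)\ge\beta/2$, and $\hat r(t)\ge\kappa/2$ on $[t_-,t_+]$. So raising $\beta$ by $\gamma:=8\bar\delta/\kappa\le\sigma$ lowers $H$ by at least $2\bar\delta$ on $[t_-,t_+]$. With (11), this gives $W\subset[\hat t(\beta-\gamma),\hat t(\beta+\gamma)]$ for $|\beta-\alpha|\le\sigma$.

Let $\nu(t)$ count the changes of action of calibration points between steps $t_-$ and $t$. Only points in $B_L$ change before $t_+$, and each does so at most $|\mathcal I|$ times by Lemma C.2. Thus $\nu(t_+)=O(N\epsilon)$. Also
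$$N\omega\le1+\nu(\hat t(\beta+\gamma))-\nu(\hat t(\beta-\gamma)).$$
When we integrate over $\beta\in[\alpha-\sigma,\alpha+\sigma]$, the last two terms cancel except on two intervals of length $2\gamma$. So the average of $\omega$ over $\beta$ is at most
$$\frac1N+\frac\gamma\sigma\cdot\frac{\nu(t_+)}N=O\Big(\frac1N+\frac\epsilon{\sqrt N}\Big)=O(\epsilon^2).$$

*Deterministic version.* Let $t\le t'$ be the endpoints of $W$. Put $B=\{\mathcal C_t\ne\mathcal C_{t'}\}$, $b=P_\pi(B)$ and $\lambda_N=(\log N)/N$. Both policies use parameters in $[\kappa,2/\kappa]$. Lemma C.2 and $\hat\eta=\eta+O(\epsilon)$ therefore give $h(\mathcal C_{t'})-h(\mathcal C_t)\ge cb$.

Let $p$ maximize $J_t$ on $\Delta$. By Step 3, $p=\pi+O(\epsilon)$ and $e(p)=\alpha+O(\epsilon)$. The increments of $\hat F_k$ and $\hat r$ from $t$ to $t'$ are differences of frequencies of subsets of $B$ that belong to $\mathcal V$. By (11) and Lemma C.1(ii), outside an event of probability $O(1/N)$,
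$$5\delta\ge H(t')-H(t)\ge J_{t'}(p)-J_t(p)\ge cb-O\big(\epsilon b+\sqrt{b\lambda_N}+\lambda_N\big).$$
Hence $b=O(\lambda_N)$. By Lemma C.2, a point whose action is not constant on $W$ lies in $B$. On the same event, Lemma C.1(ii) then gives $\omega=O(\lambda_N)$. As $N\ge c_1^{-2}$, we get $\omega+\delta\le s$.

For both versions, (12) and the bound $\omega\le2$ now yield
$$\mathbb E\,\omega+\mathbb P(\mathcal C_{\hat t}\text{ is withheld})=O(\psi).\tag{13}$$

**Step 5: conclusion.** The FCP and the power per test point lie in $[0,1]$. By (13), it therefore suffices to study the procedure that always applies $\mathcal C_{\hat t}$. Let $V$ be its number of errors, and write $\hat r=\hat r(\hat t)$.

Condition on the test labels and swap as in §B.1. Both $\hat t$ and $\hat t^{ij}$ lie in $W$, so
$$\mathbb E[V/m]\ge\mathbb E\big[\langle\bar\pi,\hat F(\hat t)\rangle-\omega\big].$$
On $\Omega$, (10) and (11) give $J_{\hat t}(\bar\pi)\ge-s-O(\epsilon^2)$. With (9) and $\hat r=r^*+O(\epsilon)$, this becomes
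$$\langle\bar\pi,\hat F(\hat t)\rangle-\alpha\hat r\ge r^*\Xi-s-O(\epsilon^2).$$
This inequality also holds on $\Omega^c$, because its terms are bounded and $\epsilon>c_1$ there. By Lemma B.1, $\mathbb E\Xi=0$, so the first-order term vanishes and
$$\mathbb E[V/m-\alpha\hat r]\ge-O(\psi).\tag{14}$$

On $\Omega$, only test points in $B_L$ contribute to the gap. They form a fraction $O(\epsilon)$ of the sample, and each contributes $O(\epsilon)$. On $\Omega^c$ the contributions are bounded. Hence $\mathrm{Gap}=O(\psi)$, and (2) and (14) give $\mathrm{Reg}\le O(\psi)$.

Finally, on $\Omega$, both $V/m-\alpha\hat r$ and $\hat r-r^*$ are $O(\epsilon)$, by (8) and the definition of $\zeta$. Therefore $\mathrm{FCP}-\alpha=(V/m-\alpha\hat r)/r^*+O(\epsilon^2)$, which again extends to $\Omega^c$ by boundedness. By (14), $\mathrm{FCR}\ge\alpha-O(\psi)$. The upper bound on the FCR is Theorem 3.1. ∎

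### B.3 Proof of Theorem 3.3

Here $c>0$ depends only on $\alpha$ and may change from line to line. Relabel the classes so that $n_1=n_{\min}$.

**The models.** Let $P_1$ and $P_2$ have densities $4x$ and $4(1-x)$ on $U=[1/4,3/4]$, and let $P_3$ be uniform on $[1,2]$. Take $\pi=(q/2,q/2,1-q)$, with $q$ in a fixed nondegenerate compact interval $Q\subset(8\alpha/3,1)$. On $U$, the law $P_\pi$ has density $2q$, and $\eta(x)=(x,1-x,0)$.

Put $b=\theta/(2+2\theta)$. On $U$, the policy $\mathcal C^\theta$ reports $\{2\}$ for $x<b$, $\{1\}$ for $x>1-b$, and $\{1,2\}$ in between. On $[1,2]$ it reports $\{3\}$. It selects every point, and for $b\ge1/4$,
$$h(\mathcal C^\theta)=2q(b^2-1/16)-\alpha .$$
This has a simple zero at $b_q=\sqrt{1/16+\alpha/(2q)}\in(1/4,1/2)$. Near that zero, comparing the gains gives $M_\theta(x)\ge c\operatorname{dist}(x,\{b,1-b\})$ on $U\cup[1,2]$. The $P_k$ are linearly independent. So Assumption 2 holds with one $\kappa$ for all $q\in Q$.

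**Reduction.** Rewrite (2) as
$$\theta^*\mathrm{Reg}=\big\{\mathrm{Gap}-\alpha\,\mathbb E(m-|\mathcal S|)/m\big\}+\big\{\alpha-\mathbb EV/m\big\}.$$
The second term is nonnegative, because $V/m\le\mathrm{FCP}$. Each unselected point has a gap of at least $\theta^*/2+\alpha$, so at least $\theta^*/2$ remains in the first term.

Let $O_i$ collect all observations except $X_{n+i}$, together with any external randomness. Given $O_i$, the action for point $i$ is a function of $X_{n+i}$. Let $d_i(q)$ be the Lebesgue measure of the part of $U$ where this function differs from the oracle for $q$. The integral of $\operatorname{dist}(x,\{b_q,1-b_q\})$ over a set of measure $d$ is at least $d^2/8$. Therefore
$$\mathrm{Reg}_q\ge\frac cm\sum_{i=1}^m\mathbb E_q\,d_i(q)^2.\tag{15}$$

**The term $1/n_1$.** Fix $q\in Q$ and let $\gamma=1/(2\sqrt{n_1})$. Consider the model with
$$P_1'=(1-\gamma)P_1+\gamma P_2,\qquad\pi_1'=\pi_1/(1-\gamma),\qquad\pi_2'=\pi_2-\gamma\pi_1',$$
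and everything else unchanged. The test covariates have the same law as before, but the mass $\gamma\pi_1'P_2$ now has label 1 instead of 2. The error probability of the original oracle rises from $\alpha$ to
$$\alpha+\gamma\pi_1'\int_{1/4}^{b_q}4(1-2x)\,dx\ge\alpha+c\gamma .$$
So the procedure errs at point $i$ with probability at least $\alpha+c\gamma-2\mathbb E'd_i(q)$. By (1), $\mathbb E'V/m\le\alpha$. Hence $m^{-1}\sum_i\mathbb E'd_i(q)\ge c\gamma$.

The two laws of $O_i$ differ only in the calibration points of class 1. Since $dP_2/dP_1\le3$, their likelihood ratio has second moment at most $(1+2\gamma^2)^{n_1}\le2$. The Cauchy–Schwarz inequality gives $(\mathbb E'd_i(q))^2\le2\mathbb E_qd_i(q)^2$. By (15) and Jensen's inequality, $\mathrm{Reg}_q\ge c/n_1$ for every $q\in Q$.

**The term $1/m$.** Choose $q_1,q_2\in Q$ with $|q_1-q_2|=c/\sqrt m$. For small $c$, Pinsker's inequality shows that the two laws of $O_i$ are within $1/2$ in total variation. The two oracles differ on a set of measure $2|b_{q_1}-b_{q_2}|\ge c/\sqrt m$, so $d_i(q_1)+d_i(q_2)\ge c/\sqrt m$ for every value of $O_i$. Hence $\mathbb E_{q_1}d_i(q_1)^2+\mathbb E_{q_2}d_i(q_2)^2\ge c/m$. By (15), one of the two regrets is at least $c/m$. Combining the two bounds proves the theorem. ∎

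### B.4 Proof of Proposition 4.1

The $p$-value $\mathsf p_i^{(k)}$ is at least the empirical survival function of the class-$k$ calibration scores, evaluated at $S_k(X_{n+i})$. By Lemma C.1(i) for half-lines, a $P_k$-distributed covariate thus has $p$-value at most $z$ with probability at most $z+o_{\mathbb P}(1)$, given the calibration sample. This holds uniformly in $z$ and in the score. The same lemma transfers such bounds to frequencies in the test sample.

(i) Let $V_k$ count the errors on test points with label $k$. Such an error requires $\mathsf p_i^{(k)}\le\alpha|\mathcal S|/m$, so
$$\mathbb EV_k/m\le\alpha\pi_k\,\mathbb E|\mathcal S|/m+o(1).\tag{16}$$
Suppose that $\mathrm{Reg}\le o(1)$ along a subsequence. Summing (16) over $k$ and using (2) gives $\mathrm{Gap}\to0$. Since $M_{\theta^*}>0$ almost surely, the expected fraction of test points on which `InfoSP` differs from the oracle tends to zero. Then (16) gives $F_k^*\le\alpha r^*$ for every $k$. But $\langle\pi,F^*\rangle=\alpha r^*$ and all $\pi_k>0$. So the $F_k^*$ are all equal, a contradiction.

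(ii) Let $P_1$ and $P_2$ have densities $1$ and $1/2+x$ on $[0,1]$. Fix $x_0\in(0,1)$ and take $\pi_1/\pi_2=\alpha(1+x_0/2)/(1-\alpha)$. The posterior $\eta_2$ is smooth with positive derivative. The policy that selects $(x,1]$ has
$$h=(1-x)\{(1-\alpha)\pi_1-\alpha\pi_2(1+x/2)\},$$
with a simple zero at $x_0$. The $P_\pi$-average of $\eta_2$ on $(x_0,1]$ is $1-\alpha$, so $\theta^*=(1-\alpha)/\eta_2(x_0)-1$ is positive. Thus Assumption 2 holds for some $\kappa$, and $r^*>r_0$ if $x_0$ is small.

We have $1/2\le dP_\pi/dP_1\le3/2$. The lower bound shows that Storey's estimator satisfies $\hat\pi_1\ge1/2-o_{\mathbb P}(1)$. As $w_1\le1$, both procedures select only points with $\mathsf p_i^{(1)}\le(2\alpha+o_{\mathbb P}(1))|\mathcal S|/m$. The upper bound on the density then gives $|\mathcal S|/m\le3\alpha|\mathcal S|/m+o_{\mathbb P}(1)$. Since $3\alpha<1$, the claim follows. ∎

## C Auxiliary results

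**Lemma C.1.** Let $\mathcal V$ be a suitably measurable class of sets of finite VC dimension. Let $\hat P$ be the empirical measure of at least $N$ iid draws from $P$. For a constant $\Lambda$ depending only on the VC dimension:

(i) $\mathbb E\sup_{B\in\mathcal V}|\hat P(B)-P(B)|^2\le\Lambda/N$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1);

(ii) if $N\ge3$ and $\lambda_N=(\log N)/N$, then with probability at least $1-1/N$, every $B\in\mathcal V$ satisfies $|\hat P(B)-P(B)|\le\Lambda(\sqrt{P(B)\lambda_N}+\lambda_N)$ (Boucheron et al., 2005, Theorem 5.1).

The monotonicity in the next lemma is also in Solomon et al. (2026, Proposition 2.2).

**Lemma C.2.** Fix $p\in\Delta$, and let $C^\theta$ maximize $\Gamma_\theta(\cdot,p)$, with ties broken by a fixed order. Each action is chosen on an interval of values of $\theta>0$, and $g(C^\theta,p)$ is nondecreasing in $\theta$. If $\kappa\le\theta<\theta'\le2/\kappa$ and $C^\theta\neq C^{\theta'}$, then $g(C^{\theta'},p)-g(C^\theta,p)\ge c(\alpha,K,\kappa)>0$.

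*Proof.* Gains are affine in $\theta$, so the set where an action is chosen is an intersection of half-lines. For $\theta<\theta'$, let $C=C^\theta$ and $C'=C^{\theta'}$ have values $(u,g)$ and $(u',g')$. Optimality gives
$$\theta(u'-u)\le g'-g\le\theta'(u'-u).$$
Hence $u'\ge u$ and $g'\ge g$.

Suppose $C\ne C'$. Their gains agree at some $\bar\theta\in[\theta,\theta']$. The common value is at least $\Gamma_\theta(C,p)\ge0$.

If one action is $\circ$ and the other is a set of size $j$, the common value is $0$. Then $|g'-g|=(1-\alpha)\bar\theta/(j+\bar\theta)\ge c$.

If both are sets, there is $y\ge1-\alpha$ with $p(C)=y|C|/(|C|+\bar\theta)$ and $p(C')=y|C'|/(|C'|+\bar\theta)$. Equal sizes would make the two gains identical for all $\theta$, and the fixed order could not choose both. So the sizes differ, and $|g'-g|=|p(C)-p(C')|\ge c$. ∎
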